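\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Second-Order Region of $K$-Hop Testing Against Independence for Finite Sources under a Markov Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact second-order region of testing against independence over a $K$-hop network in which all relays and the receiver take decisions. We assume positive rates and memoryless finite-alphabet sources that form a Markov chain along the network under the null hypothesis. No uniqueness or smoothness condition is needed. The region is described by a $K$-stage Gaussian control problem with single-letter data. Unlike the first-order region, it need not be a rectangle. Under the same assumptions we find the best constant in the exponentially strong converse near the boundary. If a terminal exceeds its optimal type-II exponent by $\delta$, then the largest probability with which it can accept a true null hypothesis is $\exp(-(1+o(1))n\delta^2/(2V))$ as $\delta\to0$ and $n\delta^2\to\infty$, provided that the single-letter variance $V$ is positive.
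\end{abstract}

\section{Introduction}

A strong converse says that a fundamental limit cannot be exceeded even when a large error probability is tolerated. It leaves two quantitative questions. How does the tolerated error probability affect the term of order $\sqrt n$ at blocklength $n$? And how fast does the probability of a correct decision vanish beyond the limit? For point-to-point problems the first question was answered in \cite{Strassen,Hayashi,PPV}. Both are harder when the limit involves an auxiliary random variable under a Markov constraint. For source coding with a helper, second-order achievability bounds appear in \cite{WKT}, a converse with remainder $O(\sqrt n)$ in \cite{LHV}, non-matching bounds on the dispersion in \cite{Liu}, and the strong converse exponent in \cite{TW}. Zhou \cite{Zhou} recently obtained exact second-order asymptotics for the discrete Wyner--Ziv problem, with a proof that, like ours, uses posteriors and martingales.

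This paper concerns distributed testing against independence with relays. Ahlswede and Csisz\'ar \cite{AC} found the optimal type-II exponent for a single hop and proved a strong converse, whose remainder was reduced to $O(\sqrt n)$ in \cite{LHV}. For $K$ hops and sources that form a Markov chain, Salehkalaibar, Wigger, and Wang \cite{SWW} showed that the single-hop exponents add up when the type-I error probabilities vanish. Cao, Zhou, and Tan \cite{CZT} proved a strong converse for two hops. Hamad, Wigger, and Sarkiss proved it for every $K$ \cite{HWS22}, and later showed that it is exponentially strong \cite{HWS23}. These works determine neither the $\sqrt n$ term nor the optimal speed of decay.

Here we determine the $\sqrt n$ terms that can be achieved simultaneously at all $K$ decision centers (Theorem~\ref{thm:second}), and the leading term of the strong converse exponent near the boundary (Theorem~\ref{thm:exp}, sharp whenever the relevant variance is positive). Both results hold for finite alphabets and positive rates under the Markov condition of \cite{HWS22,HWS23}. Two network effects appear that are invisible at first order. A relay can gain by choosing its quantizer according to the evidence collected so far. Moreover, different decision centers can prefer different quantizers on the same link, which creates a tradeoff between them.

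Our converse follows the posterior of the next source symbol along each sample path, and shows that every sequence of codes is dominated by a controlled Gaussian process. The posterior representation of test channels and its convex duality go back to Witsenhausen and Wyner \cite{WW}. Adapting the test channel to the source type is a known achievability method \cite{IK,Liu}, and for one hop our variance has the form of Liu's achievable dispersion \cite{Liu}. The gain from switching between small and large variances is the timid/bold principle that Wagner, Shende, and Altu\u{g} \cite{WSA} introduced for channels with feedback. As a warm-up, Section~\ref{sec:one} develops the tools for a single hop.

\textit{Notation:} Logarithms are natural and rates are in nats. Pmfs are row vectors, $\mathbf e_y$ is the indicator vector of $y$, and $\hat P_{y^n}$ is the type of $y^n$. For a channel $W$, $\pi W$ is the output pmf for input pmf $\pi$, and $(Wh)(x)=\sum_yW(y|x)h(y)$. We write $\imath(U;Y)=\log\frac{P_{Y|U}(Y|U)}{P_Y(Y)}$ for the information density and $\Phi$ for the standard normal distribution function. Constants $C$ may change from line to line, but never depend on $n$ or on the code. A probability is \emph{exponentially small} if it is at most $Ce^{-n/C}$.

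\section{A Single Hop}\label{sec:one}

\subsection{Setup and Known Results}

Let $(X,Y)$ have pmf $P_X(x)W(y|x)$ on finite alphabets, with strictly positive marginals $P_X$ and $P_Y$, and fix $R>0$. A \emph{test channel} is a finite random variable $U$ with $U\to X\to Y$. The optimal exponent for testing against independence over one hop is \cite{AC}
\begin{equation}\label{eq:eta}
\eta=\eta(R):=\max\{I(U;Y)\colon I(U;X)\le R\}.
\end{equation}
We call $U$ \emph{optimal} if it attains this maximum. The function $\eta(\cdot)$ is concave and nondecreasing, so its one-sided derivatives define a compact interval $\Lambda:=[\eta'(R^+),\eta'(R^-)]\subset[0,\infty)$.

\begin{definition}\label{def:single}
For an optimal $U$, for $\lambda\in\Lambda$, and for $g\in\mathbb R^{\mathcal X}$ with zero sum, let
\begin{align}
\jmath_\lambda(x)&:=\E[\imath(U;Y)-\lambda\,\imath(U;X)\mid X=x],\\
\psi(g)&:=\min_{\lambda\in\Lambda}\ip{\jmath_\lambda}{g},\\
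\Gamma(U)&:=\E\big[\Cov\big((\imath(U;Y),\mathbf e_Y)\,\big|\,U,X\big)\big].
\end{align}
Let $\C$ be the set of matrices $\Gamma(U)$ obtained from all optimal $U$.
\end{definition}

Lemma~\ref{lem:dual} shows that $\jmath_\lambda$ and $\psi$ do not depend on the choice of $U$. The matrix $\Gamma(U)$ can depend on it.

\subsection{Test Channels as Mixtures of Posteriors}

For a pmf $\pi$ on $\mathcal X$ and a pair $(x,y)$ with $\pi(x)W(y|x)>0$, define
\begin{gather}
a(\pi,x):=\log\frac{\pi(x)}{P_X(x)},\qquad
\imath(\pi,y):=\log\frac{(\pi W)(y)}{P_Y(y)},\qquad
b(\pi,x):=\sum_yW(y|x)\,\imath(\pi,y),\\
\xi(\pi,x,y):=\big(\imath(\pi,y)-b(\pi,x),\ \mathbf e_y-W(\cdot|x)\big),\qquad
\Sigma(\pi,x):=\sum_yW(y|x)\,\xi^\T\xi .
\end{gather}
Let $\E_\pi$ denote expectation over $(x,y)\sim\pi(x)W(y|x)$. For any such function $f$ we write $f(\pi):=\E_\pi f$. Thus $a(\pi)=D(\pi\|P_X)$ and $b(\pi)=D(\pi W\|P_Y)$.

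Put $J:=1-\log\pi(x)$. Since $(\pi W)(y)\ge\pi(x)W(y|x)$,
\begin{equation}\label{eq:env}
|a|,\ |b|,\ |\imath|,\ \|\xi\|\le CJ,\qquad\text{and}\qquad \sup_\pi\E_\pi\big[J^de^{J/2}\big]<\infty\quad\text{for every }d\ge0.
\end{equation}
Moreover, $\pi(x)J^d\to0$ as $\pi(x)\to0$. Hence $a(\pi)$, $b(\pi)$, $\Sigma(\pi)$, and all other moments of these functions are continuous on the closed simplex.

For a finitely supported probability measure $w$ on the simplex, write $f(w):=\sum_\pi w(\pi)f(\pi)$ and $\bar w:=\sum_\pi w(\pi)\pi$. Test channels correspond to measures with $\bar w=P_X$, where $w$ is the law of the posterior $P_{X|U}(\cdot|U)$. In this correspondence $I(U;X)=a(w)$, $I(U;Y)=b(w)$, and $\Gamma(U)=\Sigma(w)$.

The set $\mathcal K$ of all tuples $(\bar w,a(w),b(w),\Sigma(w))$ is the convex hull of a compact set. By Carath\'eodory's theorem, it is compact and each of its points is attained with at most $d_0$ atoms, where $d_0$ depends only on the alphabet sizes. In particular, $\C$ is compact and convex, and $|\mathcal U|\le d_0$ suffices in Definition~\ref{def:single}. Define
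\begin{align}
F(p,r)&:=\max\{b(w)\colon \bar w=p,\ a(w)\le r\},\qquad r\ge a(p),\\
\zeta_\lambda(\pi,x)&:=b(\pi,x)-\lambda a(\pi,x)-\jmath_\lambda(x).
\end{align}

\begin{lemma}\label{lem:dual}
For $\lambda\in\Lambda$, the function $\jmath_\lambda$ is the same for all optimal $U$, and $\ip{\jmath_\lambda}{P_X}=\eta-\lambda R$. Furthermore:
\begin{itemize}
\item[(a)] $\zeta_\lambda(\pi)\le0$ for all $\pi$, with equality at the posteriors of every optimal test channel.
\item[(b)] If $\zeta_\lambda(\pi)=0$, then $\zeta_\lambda(\pi,x)=0$ whenever $\pi(x)>0$.
\item[(c)] As $s,\rho\downarrow0$, $F(P_X+sg,R-s\rho)=\eta+s\psi(g)+o(s)$, uniformly over bounded sets of zero-sum $g$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The function $F$ is concave, $F(P_X,\cdot)=\eta(\cdot)$, and $(P_X,R)$ lies in the relative interior of the domain. So $F$ is Lipschitz near this point, and its derivative in direction $(g,r)$ is the minimum of $\ip jg+\lambda r$ over its supergradients $(j,\lambda)$ \cite[Theorems 10.4 and 23.4]{Rock}. The directions $(0,\pm1)$ show that the component $\lambda$ ranges exactly over $\Lambda$.

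Fix a supergradient, add a constant to $j$ so that $\ip j{P_X}=\eta-\lambda R$, and put $\zeta:=b-\lambda a-j$. Then
\[
b(\pi)\le F(\pi,a(\pi))\le\ip j\pi+\lambda a(\pi),
\]
that is, $\zeta(\pi)\le0$. An optimal $w$ has $\zeta(w)=\lambda(R-a(w))\ge0$, so $\zeta(\pi)=0$ at each of its atoms.

If $\zeta(\pi)=0$, then $\pi$ maximizes $\zeta(\cdot)$ over the pmfs with the same support. On this open face $\zeta(\cdot)$ is smooth, with partial derivatives $\zeta(\pi,x)+1-\lambda$. Hence $\zeta(\pi,x)$ is constant on the support, and the constant is its mean $0$.

For any optimal $U$ we therefore have $\E[\imath(U;Y)-\lambda\imath(U;X)\mid U,X]=j(X)$, and so $j=\jmath_\lambda$. This proves the first assertion, (a), and (b), and shows that the derivative of $F$ in direction $(g,0)$ is $\psi(g)$. Part (c) follows because the difference quotients are uniformly Lipschitz in $(g,\rho)$.
\end{IEEEproof}

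\subsection{The Posteriors of an Arbitrary Message}\label{sec:post}

Let $X^n$ be i.i.d.\ $P_X$. Let $M$ be any random variable with at most $e^{nR}$ values; it need not be a function of $X^n$. Given $(M,X^n)$, let $Y^n$ have pmf $W^n(\cdot|X^n)$. Define
\begin{equation}
\pi_t:=P_{X_t|MX^{t-1}}(\cdot|M,X^{t-1}),\qquad w_n:=\frac1n\sum_{t=1}^n\delta_{\pi_t},
\end{equation}
and abbreviate $f[t]:=f(\pi_t,X_t,Y_t)$. Set
\begin{equation}
L:=\sum_t\imath[t],\qquad (\hat N,\hat Z):=\frac1{\sqrt n}\sum_t\xi[t],\qquad \hat\Gamma:=\Sigma(w_n),\qquad \hat G:=\sqrt n(\hat P_{X^n}-P_X),
\end{equation}
where $\hat N$ is the first coordinate. Since $\ip{\jmath_\lambda}{P_X}=\eta-\lambda R$, every sample path satisfies, for every $\lambda\in\Lambda$,
\begin{equation}\label{eq:path}
L-n\eta=\sqrt n\big(\ip{\jmath_\lambda}{\hat G}+\hat N\big)+\sum_t\zeta_\lambda[t]+\lambda\Big(\sum_ta[t]-nR\Big).
\end{equation}

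\begin{lemma}\label{lem:mart}
The following hold uniformly in $n$ and $M$.
\begin{itemize}
\item[(a)] $\Pr[\sum_ta[t]>nR+c]\le e^{-c}$ for all $c>0$.
\item[(b)] For every $\rho>0$, $\Pr[L>n(\eta+\rho)]$ is exponentially small. For every $\kappa>0$ there is a $\rho>0$ for which $\Pr[L\ge n(\eta-\rho),\ \dist(\hat\Gamma,\C)>\kappa]$ is exponentially small.
\item[(c)] Fix $\lambda\in\Lambda$, $q>0$, and $\h\in\mathbb R^{1+|\mathcal Y|}$, and let $\chi(\pi,x):=\log\sum_yW(y|x)e^{s\ip\h\xi}$. As $s\downarrow0$,
\begin{equation}\label{eq:mgf}
\frac1n\log\E\exp\Big(q\sum_t\big(s\zeta_\lambda[t]+\chi[t]\big)-\frac{qns^2}2\,\h\hat\Gamma\h^\T\Big)\le o(s^2).
\end{equation}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For (a), note that $\sum_ta[t]=\imath(M;X^n)\le-\log P_M(M)$ and $\E[1/P_M(M)]\le e^{nR}$.

Given $(M,X^{t-1},Y^{t-1})$, the pair $(X_t,Y_t)$ has pmf $\pi_t(x)W(y|x)$. Hence every $f$ satisfies
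\begin{equation}\label{eq:expmart}
\E\exp\Big(\sum_t\big(f[t]-\log\E_{\pi_t}e^f\big)\Big)=1.
\end{equation}
If $|f|\le CsJ$ and $s$ is small, then Taylor's theorem, $\log(1+u)\le u$, and \eqref{eq:env} give, uniformly in $\pi$,
\begin{equation}\label{eq:taylor}
\log\E_\pi e^f\le\E_\pi f+\tfrac12\E_\pi f^2+O(s^3).
\end{equation}

For (b), apply \eqref{eq:expmart} and \eqref{eq:taylor} to $\pm s(f-\E_\pi f)$, where $f$ is $a$, $\imath$, or the indicator of a source symbol. With (a) and Hoeffding's inequality for $\hat P_{X^n}$, this shows that for every $\rho>0$
\[
\|\bar w_n-P_X\|\le\rho,\qquad a(w_n)\le R+\rho,\qquad |L/n-b(w_n)|\le\rho,
\]
except with exponentially small probability. Lemma~\ref{lem:dual}(a) then gives $L/n\le\eta+C\rho$, with $C$ independent of $\rho$. This is the first claim. If in addition $L\ge n(\eta-\rho)$, then $b(w_n)\ge\eta-2\rho$. As $\rho\to0$, every limit of points of $\mathcal K$ that obey these constraints belongs to an optimal test channel. The second claim follows by compactness of $\mathcal K$.

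For (c), we have $0\le\chi\le C\min\{sJ,s^2J^2\}$ by Jensen's inequality and Hoeffding's lemma. Jensen's inequality and \eqref{eq:taylor} also give $\E_\pi\chi\le\frac{s^2}2\h\Sigma(\pi)\h^\T+O(s^3)$. So for $f=q(s\zeta_\lambda+\chi)$,
\[
\log\E_\pi e^f\le\frac{qs^2}2\h\Sigma(\pi)\h^\T+\Big\{qs\,\zeta_\lambda(\pi)+\frac{q^2s^2}2\E_\pi\zeta_\lambda^2\Big\}+O(s^3).
\]
Fix $\kappa>0$. On the compact set $\{\pi\colon\E_\pi\zeta_\lambda^2\ge\kappa\}$, Lemma~\ref{lem:dual}(a) and (b) bound $\zeta_\lambda(\pi)$ above by a negative constant, so the term in braces is negative for small $s$. Elsewhere it is at most $q^2s^2\kappa/2$. It is thus at most $o(s^2)$, uniformly in $\pi$, and \eqref{eq:expmart} yields \eqref{eq:mgf}.
\end{IEEEproof}

Take $\h=0$, $q=1$, and $s=u/\sqrt n$ in (c). This gives $\Pr[\sum_t\zeta_\lambda[t]>\kappa\sqrt n]\le e^{-u\kappa+o(1)}$ for every $u>0$, so this probability tends to $0$. Since $\jmath_\lambda$ is affine in $\lambda$, the minimum defining $\psi$ is attained at an endpoint of $\Lambda$. Using \eqref{eq:path} at both endpoints, together with (a), we obtain
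\begin{equation}\label{eq:Lupper}
\Pr\big[L>n\eta+\sqrt n\,(\psi(\hat G)+\hat N+\kappa)\big]\to0\qquad\text{for every }\kappa>0.
\end{equation}

\section{Testing Against Independence in a $K$-Hop Network}\label{sec:K}

Terminal $\ell\in\{0,\ldots,K\}$ observes a sequence $Y_\ell^n$ over a finite alphabet. The tuples $(Y_{0,t},\ldots,Y_{K,t})$ are i.i.d.\ in $t$, with pmf
\begin{subequations}\label{eq:model}
\begin{align}
&P_0(y_0)\,W_1(y_1|y_0)\cdots W_K(y_K|y_{K-1})&&\text{if }\mathcal H=0,\label{eq:markov}\\
&P_0(y_0)\,P_1(y_1)\cdots P_K(y_K)&&\text{if }\mathcal H=1,
\end{align}
\end{subequations}
where $P_\ell=P_{\ell-1}W_\ell$. Symbols of zero marginal probability are deleted; the channels may have zeros. The rates $R_1,\ldots,R_K$ are positive. These assumptions are in force from now on.

A \emph{code} of blocklength $n$ produces messages $M_1=\phi_0(Y_0^n)$ and $M_{\ell+1}=\phi_\ell(Y_\ell^n,M_\ell)$, where $M_\ell$ takes at most $e^{nR_\ell}$ values. Each terminal $k\ge1$ forms a guess $\hat{\mathcal H}_k$ as a function of $(Y_k^n,M_k)$. Its error probabilities are
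\[
\alpha_{k,n}:=\Pr[\hat{\mathcal H}_k=1\mid\mathcal H=0],\qquad\beta_{k,n}:=\Pr[\hat{\mathcal H}_k=0\mid\mathcal H=1].
\]
The objects of Section~\ref{sec:one} for $(X,Y,R)=(Y_{\ell-1},Y_\ell,R_\ell)$ carry the subscript $\ell$, and we put
\begin{equation}
\theta_k:=\sum_{\ell=1}^k\eta_\ell(R_\ell).
\end{equation}

\begin{definition}
For $\boldsymbol\epsilon\in[0,1]^K$, the \emph{second-order region} $\mathcal E_2^*(\boldsymbol\epsilon)$ is the set of $\boldsymbol\tau\in\mathbb R^K$ for which some sequence of codes satisfies, for all $k$,
\begin{equation}\label{eq:ach}
\varlimsup_{n\to\infty}\alpha_{k,n}\le\epsilon_k,\qquad\varliminf_{n\to\infty}\frac{-\log\beta_{k,n}-n\theta_k}{\sqrt n}\ge\tau_k.
\end{equation}
\end{definition}

\subsection{Previous Results on $K$-Hop Hypothesis Testing}

\begin{theorem}[\cite{SWW} for $\boldsymbol\epsilon=0$, \cite{HWS22} in general]\label{thm:old}
For every $\boldsymbol\epsilon\in[0,1)^K$, the closure of the set of achievable tuples of nonnegative type-II exponents is the rectangle $\prod_k[0,\theta_k]$.
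\end{theorem}

The converse remains true whenever $\frac1n\log(1-\alpha_{k,n})\to0$ \cite{HWS23}. For $K=2$ and $\epsilon_1+\epsilon_2<1$, the converse in the arXiv version of \cite{CZT} has a remainder of order $n^{3/4}\log n$. Our proofs do not use these results.

\subsection{Main Results}

\begin{definition}\label{def:adm}
An \emph{admissible process} consists of $\sigma$-fields $\mathcal F_0\subset\cdots\subset\mathcal F_K$ and random variables with the following properties.
\begin{itemize}
\item $G_0\sim\mathcal N(0,\Cov(\mathbf e_{Y_0}))$ is $\mathcal F_0$-measurable, and $S_0=0$.
\item $\Gamma_\ell$ is $\mathcal F_{\ell-1}$-measurable and takes values in $\C_\ell$.
\item $(N_\ell,Z_\ell)$ is $\mathcal F_\ell$-measurable and has conditional law $\mathcal N(0,\Gamma_\ell)$ given $\mathcal F_{\ell-1}$.
\item For $\ell=1,\ldots,K$,
\begin{equation}\label{eq:rec}
S_\ell=S_{\ell-1}+\psi_\ell(G_{\ell-1})+N_\ell,\qquad G_\ell=G_{\ell-1}W_\ell+Z_\ell.
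\end{equation}
\end{itemize}
\end{definition}

Here $S_\ell$ represents the fluctuation of the log-likelihood ratio accumulated up to terminal $\ell$, and $G_\ell$ represents the fluctuation of the type of $Y_\ell^n$. The control $\Gamma_\ell$ is the choice of an optimal test channel by terminal $\ell-1$.

\begin{theorem}\label{thm:second}
Consider the finite-alphabet model \eqref{eq:model} with positive rates, and let $\boldsymbol\epsilon\in[0,1]^K$. Then $\boldsymbol\tau\in\mathcal E_2^*(\boldsymbol\epsilon)$ if and only if some admissible process satisfies
\begin{equation}\label{eq:cond}
\Pr[S_k<\tau_k]\le\epsilon_k,\qquad k\in\{1,\ldots,K\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:conv} and~\ref{sec:ach}.
\end{IEEEproof}

Our second result involves the variance
\begin{equation}\label{eq:V}
V_k:=\max_{U_1,\ldots,U_k\text{ optimal}}\ \min_{\bl\in\Lambda_1\times\cdots\times\Lambda_k}\Var\Big[\sum_{\ell=1}^k\big(\imath(U_\ell;Y_\ell)-\lambda_\ell\,\imath(U_\ell;Y_{\ell-1})\big)\Big].
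\end{equation}
It is computed under the pmf \eqref{eq:markov} multiplied by $\prod_\ell P_{U_\ell|Y_{\ell-1}}$. Let $p_k(n,\delta)$ be the largest value of $1-\alpha_{k,n}$ among codes with $\beta_{k,n}\le e^{-n(\theta_k+\delta)}$.

\begin{theorem}\label{thm:exp}
Consider the finite-alphabet model \eqref{eq:model} with positive rates, and fix $k$.
\begin{itemize}
\item[(a)] For every $V>V_k$ there are $\delta_0,C>0$ such that $p_k(n,\delta)\le Ce^{-n\delta^2/(2V)}$ for all $0<\delta\le\delta_0$ and all $n\ge1$.
\item[(b)] For every $0<V<V_k$ there are $\delta_0,C>0$ such that $p_k(n,\delta)\ge e^{-n\delta^2/(2V)}$ for all $0<\delta\le\delta_0$ and all $n\ge C/\delta^2$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:exp}.
\end{IEEEproof}

Since $p_k(n,\delta)$ is nonincreasing in $\delta$, part (a) implies the converse part of Theorem~\ref{thm:old} and its exponential version in \cite{HWS23}.

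\begin{corollary}\label{cor:reg}
Suppose in addition that each $\eta_\ell$ is differentiable at $R_\ell$ and each $\C_\ell$ is a singleton. Then for $\boldsymbol\epsilon\in(0,1)^K$,
\[
\mathcal E_2^*(\boldsymbol\epsilon)=\big\{\boldsymbol\tau\colon\tau_k\le\sqrt{V_k}\,\Phi^{-1}(\epsilon_k),\ k\in\{1,\ldots,K\}\big\}.
\]
\end{corollary}
\begin{IEEEproof}
Each $\psi_\ell$ is linear and each $\Gamma_\ell$ is fixed, so $S_k$ is a centered Gaussian variable. Its variance is $V_k$ by \eqref{eq:tele} and \eqref{eq:Vform} ahead.
\end{IEEEproof}

\subsection{Examples}

Let $h_{\rm b}$ be the binary entropy function, and let $p*q=p(1-q)+q(1-p)$.

\begin{example}
Let $Y_0$ be a uniform bit, let $W_\ell$ be binary symmetric with crossover probability $p_\ell\in(0,\frac12)$, and let $R_\ell=\log2-h_{\rm b}(q_\ell)$ with $q_\ell\in(0,\frac12)$. The map $u\mapsto h_{\rm b}(p_\ell*h_{\rm b}^{-1}(u))$ is strictly increasing and strictly convex \cite{WZ}. Hence every optimal test channel has the posteriors $(q_\ell,1-q_\ell)$ and $(1-q_\ell,q_\ell)$ with equal weights, and $\eta_\ell$ is differentiable at $R_\ell$. By symmetry $\jmath_{\ell,\lambda}$ is constant. Corollary~\ref{cor:reg} applies with
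\[
V_k=\sum_{\ell=1}^kp_\ell(1-p_\ell)\log^2\frac{1-p_\ell*q_\ell}{p_\ell*q_\ell}.
\]
\end{example}

\begin{example}
Let $K=2$ and let $Y_0$ be a uniform bit. Each $W_\ell$ outputs its input with probability $\frac12$, and a new erasure symbol otherwise. Let $R_1=R_2=R:=\log2-h_{\rm b}(\frac14)$. Every test channel has $I(U;Y_\ell)=\frac12I(U;Y_{\ell-1})$, and it is optimal exactly when $I(U;Y_{\ell-1})=R$. Thus $\Lambda_\ell=\{\frac12\}$ and $\psi_\ell=0$, and $N_\ell$ has conditional variance $\sigma_\ell^2=\frac14\E[\imath(U;Y_{\ell-1})^2]$.

Both encoders observe a uniform bit, namely $Y_0$ and the erasure indicator of $Y_1$. An erasure test channel applied to this bit gives $4\sigma_\ell^2=R\log2\approx0.091$. A binary symmetric one gives $4\sigma_\ell^2=\frac34\log^2\frac32+\frac14\log^22\approx0.243$. Since always $4\sigma_\ell^2\ge R^2$, the control $\sigma_\ell$ ranges over an interval $[\underline\sigma_\ell,\overline\sigma_\ell]$ with $0<\underline\sigma_\ell<\overline\sigma_\ell$.

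\emph{Adaptive relays do better.} Fix $\sigma_1$. Choose $\sigma_2=\underline\sigma_2$ if $S_1\ge0$, and $\sigma_2=\overline\sigma_2$ otherwise. By rotational invariance of the planar Gaussian law,
\[
\Pr[S_2<0]=\frac12-\frac1{2\pi}\Big(\arctan\frac{\overline\sigma_2}{\sigma_1}-\arctan\frac{\underline\sigma_2}{\sigma_1}\Big)<\frac12.
\]
As $S_2$ has no atoms, some $\tau_2>0$ is achievable at $\epsilon_2=\frac12$. No formula of the form $\sqrt V\Phi^{-1}(\epsilon_2)$ can therefore describe the optimum.

\emph{The region need not be a rectangle.} Let $0<\epsilon_1<\frac12$. The largest $\tau_1$ is $\underline\sigma_1\Phi^{-1}(\epsilon_1)$, and it requires $\sigma_1=\underline\sigma_1$ almost surely. The Chernoff bound then gives
\[
\tau_2\le\sqrt{2(\underline\sigma_1^2+\overline\sigma_2^2)\log\tfrac1{1-\epsilon_2}}.
\]
With a smaller $\tau_1$ one can attain $\tau_2=\sqrt{\overline\sigma_1^2+\overline\sigma_2^2}\,\Phi^{-1}(\epsilon_2)$, which is strictly larger when $\epsilon_2$ is close to $1$.
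\end{example}

\section{Converse Proof of Theorem~\ref{thm:second}}\label{sec:conv}

Probabilities in this section refer to $\mathcal H=0$. Let $\mathcal G_\ell:=\sigma(Y_0^n,\ldots,Y_\ell^n)$. For any code, $M_\ell$ is $\mathcal G_{\ell-1}$-measurable. By \eqref{eq:markov}, $Y_\ell^n$ has conditional pmf $W_\ell^n(\cdot|Y_{\ell-1}^n)$ given $\mathcal G_{\ell-1}$. So Section~\ref{sec:post} applies to $(M_\ell,Y_{\ell-1}^n,Y_\ell^n)$ and defines $\pi_{\ell,t}$, $L_\ell$, $\hat N_\ell$, $\hat Z_\ell$, and $\hat\Gamma_\ell$. Put
\[
\hat G_\ell:=\sqrt n(\hat P_{Y_\ell^n}-P_\ell),\qquad\hat S_k:=\sum_{\ell\le k}\big(\psi_\ell(\hat G_{\ell-1})+\hat N_\ell\big).
\]
These variables satisfy the recursions \eqref{eq:rec} exactly. The next two lemmas are proved at the end of the section.

\begin{lemma}\label{lem:oneshot}
If $\beta_{k,n}\le e^{-\gamma}$, then for every $c>0$,
\[
1-\alpha_{k,n}\le\Pr\Big[\sum_{\ell\le k}L_\ell\ge\gamma-2kc\Big]+2ke^{-c}.
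\]
\end{lemma}

\begin{lemma}\label{lem:limit}
For every sequence of codes, $\big(\hat G_0,(\hat\Gamma_\ell,\hat N_\ell,\hat Z_\ell)_{\ell\le K}\big)$ converges in law along a subsequence. The limit has all properties in Definition~\ref{def:adm}, except that $\Gamma_\ell$ may lie outside $\C_\ell$.
\end{lemma}

We first show that a control outside $\C_\ell$ is useless to terminals $\ell,\ldots,K$. If $\sum_{\ell\le k}L_\ell\ge n(\theta_k-\rho)$ and $L_\ell\le n(\eta_\ell+\rho)$ for all $\ell\le k$, then $L_\ell\ge n(\eta_\ell-k\rho)$ for all $\ell\le k$. By Lemma~\ref{lem:mart}(b), for every $\kappa>0$ there is thus a $\rho>0$ such that
\begin{equation}\label{eq:rigid}
\Pr\Big[\sum_{\ell\le k}L_\ell\ge n(\theta_k-\rho),\ \max_{\ell\le k}\dist(\hat\Gamma_\ell,\C_\ell)>\kappa\Big]\quad\text{is exponentially small.}
\end{equation}

Now let the codes satisfy \eqref{eq:ach}. Lemma~\ref{lem:oneshot} with $c=\log n$, together with \eqref{eq:Lupper} and \eqref{eq:rigid}, gives for every $\kappa>0$ and every $k$
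\[
\varliminf_{n\to\infty}\Pr\Big[\hat S_k\ge\tau_k-\kappa,\ \max_{\ell\le k}\dist(\hat\Gamma_\ell,\C_\ell)\le\kappa\Big]\ge1-\epsilon_k.
\]
This event is a closed condition on the variables in Lemma~\ref{lem:limit}, so the bound passes to their limit. Letting $\kappa\downarrow0$,
\begin{equation}\label{eq:lim}
\Pr\big[S_k\ge\tau_k,\ \Gamma_\ell\in\C_\ell\text{ for all }\ell\le k\big]\ge1-\epsilon_k,\qquad k\in\{1,\ldots,K\}.
\end{equation}

Whenever $\Gamma_\ell\notin\C_\ell$, replace it by a fixed element of $\C_\ell$, and replace $(N_\ell,Z_\ell)$ by an independent centered Gaussian vector with that covariance, which is added to $\mathcal F_\ell,\ldots,\mathcal F_K$. Then recompute \eqref{eq:rec}. The resulting process is admissible, and $S_k$ is unchanged on the event in \eqref{eq:lim}. This proves \eqref{eq:cond}.

\subsection{Proof of Lemma~\ref{lem:oneshot}}

Let $P$ and $Q$ be the laws under the two hypotheses, so that $P\ll Q$. Let $D_\ell$ and $D'_\ell$ be the log-likelihood ratios of $(M_\ell,Y_\ell^n)$ and of $M_\ell$, respectively. Then $D'_1=0$. Since $\hat{\mathcal H}_\ell$ and $M_{\ell+1}$ are functions of $(M_\ell,Y_\ell^n)$,
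\[
\E_P\big[\mathbf 1\{\hat{\mathcal H}_k=0\}e^{\gamma-D_k}\big]\le e^\gamma\beta_{k,n}\le1,\qquad
\E_P\,e^{D'_{\ell+1}-D_\ell}\le\E_Q\,e^{D'_{\ell+1}}\le1.
\]
Under $Q$, the sequence $Y_\ell^n$ is i.i.d.\ $P_\ell$ and independent of $M_\ell$. Hence
\[
\E_P\,e^{D_\ell-D'_\ell-L_\ell}=\E_P\prod_{t=1}^n\frac{P(Y_{\ell,t}|M_\ell,Y_\ell^{t-1})}{(\pi_{\ell,t}W_\ell)(Y_{\ell,t})}\le1,
\]
because $Y_{\ell,t}$ has pmf $\pi_{\ell,t}W_\ell$ given $(M_\ell,Y_{\ell-1}^{t-1},Y_\ell^{t-1})$.

Apply Markov's inequality to these $1+(k-1)+k$ variables. Outside an event of probability at most $2ke^{-c}$, the decision $\hat{\mathcal H}_k=0$ implies $\gamma-c\le D_k\le\sum_{\ell\le k}L_\ell+(2k-1)c$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:limit}}

The matrices $\hat\Gamma_\ell$ are bounded and the other variables have bounded second moments. So a subsequence converges in law. The central limit theorem gives the law of $G_0$.

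Fix $\ell$ and a vector $\omega$, and suppress the index $\ell$ on $\xi$, $\Sigma$, and $J$. All posteriors $\pi_{\ell,t}$ are $\mathcal G_{\ell-1}$-measurable. Given $\mathcal G_{\ell-1}$, the vectors $\xi[t]$ are therefore independent and centered, with covariances $\Sigma[t]$. By Taylor's theorem and \eqref{eq:env},
\[
\Big|\E\big[e^{\mathrm i\ip\omega{\xi[t]}/\sqrt n}\,\big|\,\mathcal G_{\ell-1}\big]-e^{-\omega\Sigma[t]\omega^\T/(2n)}\Big|\le C\,J[t]^4\,n^{-3/2}.
\]
Both terms have modulus at most one, so their products over $t$ differ by $O(n^{-1/2})$ in $L^1$. Moreover, $\frac1n\sum_t\Sigma[t]-\hat\Gamma_\ell$ is an average of martingale differences with bounded second moments, and thus tends to $0$ in $L^2$. Consequently,
\begin{equation}\label{eq:cf}
\E\big[e^{\mathrm i\ip\omega{(\hat N_\ell,\hat Z_\ell)}}\,\big|\,\mathcal G_{\ell-1}\big]-e^{-\omega\hat\Gamma_\ell\omega^\T/2}\to0\quad\text{in }L^1.
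\end{equation}

The history $\big(\hat G_0,(\hat\Gamma_j,\hat N_j,\hat Z_j)_{j<\ell},\hat\Gamma_\ell\big)$ is $\mathcal G_{\ell-1}$-measurable. Multiply \eqref{eq:cf} by a bounded continuous function of this history, take expectations, and pass to the limit. This shows that $(N_\ell,Z_\ell)$ has law $\mathcal N(0,\Gamma_\ell)$ given the limiting history. We let that history generate $\mathcal F_{\ell-1}$, and we let all variables generate $\mathcal F_K$. \hfill$\blacksquare$

\section{Achievability Proof of Theorem~\ref{thm:second}}\label{sec:ach}

The following lemma, in the notation of Section~\ref{sec:one}, realizes one step of \eqref{eq:rec} for any prescribed control. Its proof is given at the end of the section.

\begin{lemma}\label{lem:quant}
Let $\Gamma\in\C$. For large $n$ there is a quantizer $x^n\mapsto(\pi_1,\ldots,\pi_n)$, whose outputs are sequences of pmfs on $\mathcal X$, with at most $\exp(nR-n^{1/4})$ outputs and the following property. Along any sequence of blocklengths and inputs with $\sqrt n(\hat P_{x^n}-P_X)\to g$, and for $Y^n\sim W^n(\cdot|x^n)$,
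\[
\Big(\frac{\sum_t\imath(\pi_t,Y_t)-n\eta}{\sqrt n},\ \sqrt n(\hat P_{Y^n}-P_Y)\Big)\to\big(\psi(g)+N,\ gW+Z\big)\quad\text{in law},
\]
where $(N,Z)\sim\mathcal N(0,\Gamma)$.
\end{lemma}

Assume that an admissible process satisfies \eqref{eq:cond}, and fix $\kappa>0$.

\subsection{The Scheme}

Each terminal keeps a score, starting from $T_0=0$. Terminal $\ell-1$ selects a matrix from a fixed finite set $\C'_\ell\subset\C_\ell$, by a rule given below. It applies the corresponding quantizer to $Y_{\ell-1}^n$, and sends the output $(\pi_1,\ldots,\pi_n)$ together with $T_{\ell-1}$. Terminal $\ell$ computes
\[
T_\ell:=\Big\lfloor T_{\ell-1}+\sum_t\imath_\ell(\pi_t,Y_{\ell,t})\Big\rfloor,
\]
and replaces this value by $-\infty$ if it is below $-n$. Since $\imath_\ell$ is bounded above, each score takes $O(n)$ values. Message $M_\ell$ thus takes $O(n)\exp(nR_\ell-n^{1/4})$ values.

Terminal $k$ decides $\hat{\mathcal H}_k=0$ if and only if $\tilde S_k:=(T_k-n\theta_k)/\sqrt n\ge\tau_k-\kappa$. Under $\mathcal H=1$, the variable $\exp\sum_t\imath_\ell(\pi_t,Y_{\ell,t})$ has conditional mean $1$ given $\mathcal G_{\ell-1}$. So $\E[e^{T_k}\mid\mathcal H=1]\le1$, and for every selection rule
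\begin{equation}\label{eq:beta}
\beta_{k,n}\le\exp\big(-n\theta_k-\sqrt n(\tau_k-\kappa)\big).
\end{equation}

\subsection{The Selection Rule}

Fix a pmf $\mu$ on $\{1,\ldots,K\}$ and Lipschitz functions $f_k$ with $\mathbf 1\{s\ge\tau_k\}\le f_k(s)\le\mathbf 1\{s\ge\tau_k-\kappa\}$. Put $\mu_0f_0:=0$ and $\Psi_K(s,g):=\mu_Kf_K(s)$, and define recursively
\begin{equation}\label{eq:dp}
\Psi_{\ell-1}(s,g):=\mu_{\ell-1}f_{\ell-1}(s)+\max_{\Gamma\in\C_\ell}\E\,\Psi_\ell\big(s+\psi_\ell(g)+N,\ gW_\ell+Z\big),
\end{equation}
where $(N,Z)\sim\mathcal N(0,\Gamma)$. These functions are bounded and Lipschitz. Backward induction along the given admissible process shows that
\begin{equation}\label{eq:value}
\E\,\Psi_0(0,G_0)\ge\sum_k\mu_k\E f_k(S_k)\ge\sum_k\mu_k(1-\epsilon_k).
\end{equation}

The expectation in \eqref{eq:dp} is Lipschitz in $\Gamma^{1/2}$, uniformly in $(s,g)$. We can therefore choose a finite set $\C'_\ell$ that attains the maximum to within $\kappa$ at every $(s,g)$. Terminal $\ell-1$ selects the best element of $\C'_\ell$ at its state $(\tilde S_{\ell-1},\hat G_{\ell-1})$, where $\tilde S_0=0$. If its score is $-\infty$, it selects any element, and we set $\Psi_\ell$ and $f_\ell$ to zero at such states.

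Work under $\mathcal H=0$. By extracting convergent subsequences of states, Lemma~\ref{lem:quant} shows that the conditional laws of the next state are asymptotically tight, and that
\[
\mu_{\ell-1}f_{\ell-1}(\tilde S_{\ell-1})+\E\big[\Psi_\ell(\tilde S_\ell,\hat G_\ell)\,\big|\,\mathcal G_{\ell-1}\big]\ge\Psi_{\ell-1}(\tilde S_{\ell-1},\hat G_{\ell-1})-\kappa-o(1),
\]
both uniformly over current states in any bounded set. By induction on $\ell$, the states are asymptotically tight, so the inequality holds in expectation. Sum it over $\ell$ and use $1-\alpha_{k,n}\ge\E f_k(\tilde S_k)$, the central limit theorem for $\hat G_0$, and \eqref{eq:value}. This gives
\begin{equation}\label{eq:weighted}
\varlimsup_{n\to\infty}\sum_k\mu_k(\alpha_{k,n}-\epsilon_k)\le K\kappa.
\end{equation}

\subsection{Meeting All Type-I Constraints}

Construct such codes for each $\mu$ in a finite $\kappa$-net of the simplex in $\ell_1$ distance. For large $n$ and every pmf $\mu$, one of these finitely many codes has $\sum_k\mu_k(\alpha_{k,n}-\epsilon_k)\le(K+2)\kappa$. By the minimax theorem, some mixture of them has $\alpha_{k,n}\le\epsilon_k+(K+2)\kappa$ for all $k$. Every mixture satisfies \eqref{eq:beta}.

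The mixture needs no external randomness. Reserve the first $m=\lceil n^{1/4}\rceil$ samples, and use the codes of length $n-m$ on the others. Terminal $0$ computes the index of the code from $Y_0^m$, and this index is appended to every message. If $Y_0$ is not constant, the largest atom of $Y_0^m$ tends to $0$, so the mixture weights can be realized to within $o(1)$. If $Y_0$ is constant, the first terminal with a nonconstant observation takes this role; all the codes agree on the hops before it.

For large $n$ the rate constraints hold, $\alpha_{k,n}\le\epsilon_k+(K+3)\kappa$, and $-\log\beta_{k,n}\ge n\theta_k+\sqrt n(\tau_k-2\kappa)$. Letting $\kappa$ tend to $0$ sufficiently slowly with $n$ proves \eqref{eq:ach}.

\subsection{Proof of Lemma~\ref{lem:quant}}

Let $w^*$ be optimal with $\Sigma(w^*)=\Gamma$ and at most $d_0$ atoms. Put $g_n:=\sqrt n(\hat P_{x^n}-P_X)$. If $\|g_n\|>\log n$, output $\pi_t=P_X$ for all $t$. Otherwise, let $w'$ attain $F(P_X+n^{-3/8}g_n,\,R-n^{-1/2})$ with at most $d_0$ atoms, and set
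\[
w:=(1-n^{-1/8})\,w^*+n^{-1/8}\,w'.
\]
The small second component absorbs the whole deviation of the type, without changing the limiting covariance. Indeed, $\bar w=\hat P_{x^n}$ and $a(w)\le R-n^{-5/8}$. If $g_n\to g$, Lemma~\ref{lem:dual}(c) gives
\begin{equation}\label{eq:w}
b(w)=\eta+\frac{\psi(g)+o(1)}{\sqrt n},\qquad\Sigma(w)\to\Gamma.
\end{equation}

The measure $w$ defines a joint pmf on $\{1,\ldots,2d_0\}\times\mathcal X$. Round it to a joint type $\hat P_{UX}$ with the same $X$-marginal, changing each entry by at most $1/n$, and let $\hat w$ be the corresponding law of posteriors. The quantities $a(w)$ and $b(w)$ are linear combinations of entropies and linear terms, so they change by $O(\log n/n)$. The matrix $\Sigma(w)$ is continuous in the joint pmf. Thus $\hat w$ also satisfies \eqref{eq:w}, and the mutual information $\hat I$ of the joint type satisfies
\[
n\hat I\le na(\hat w)\le nR-n^{3/8}+O(\log n).
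\]

We now use type covering \cite{CK}. A uniformly chosen $u^n$ of type $\hat P_U$ has joint type $\hat P_{UX}$ with a given $x^n$ with probability at least $\exp(-n\hat I-O(\log n))$. By a union bound, $\exp(n\hat I+O(\log n))$ codewords suffice to provide such a $u^n$ for every $x^n$ in the type class. Output $\pi_t:=\hat P_{X|U}(\cdot|u_t)$. Summed over all types, the number of outputs is at most $\exp(nR-n^{1/4})$ for large $n$.

Since the joint type is exact, $\sum_tf(\pi_t,x_t)=nf(\hat w)$ for every $f$. The pair in the lemma therefore equals
\[
\big(\sqrt n(b(\hat w)-\eta),\ g_nW\big)+\frac1{\sqrt n}\sum_t\xi(\pi_t,x_t,Y_t).
\]
The vectors $\xi(\pi_t,x_t,Y_t)$ are independent and centered. Their covariances sum to $n\Sigma(\hat w)$, and by \eqref{eq:env} their third absolute moments sum to $O(n)$. Lyapunov's theorem and \eqref{eq:w} complete the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exp}}\label{sec:exp}

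Sums over $\ell$ in this section run from $1$ to $k$. For $\bl\in\prod_\ell\Lambda_\ell$, define
\[
h_k:=0,\qquad h_{\ell-1}:=\jmath_{\ell,\lambda_\ell}+W_\ell h_\ell,\qquad\h_\ell:=(1,h_\ell).
\]
Whenever $G_\ell=G_{\ell-1}W_\ell+Z_\ell$, telescoping the terms $\ip{h_\ell}{G_\ell}$ gives
\begin{equation}\label{eq:tele}
\sum_\ell\big(\ip{\jmath_{\ell,\lambda_\ell}}{G_{\ell-1}}+N_\ell\big)=\ip{h_0}{G_0}+\sum_\ell\ip{\h_\ell}{(N_\ell,Z_\ell)}.
\end{equation}
By Lemma~\ref{lem:dual}(a) and (b) and the same telescoping, the sum inside the variance in \eqref{eq:V} equals $h_0(Y_0)+\sum_\ell\ip{\h_\ell}{\xi_\ell}$, where $\xi_\ell$ is evaluated at the posterior given $U_\ell$ and at $(Y_{\ell-1},Y_\ell)$. Each $\xi_\ell$ is centered given $(Y_0,\ldots,Y_{\ell-1},U_1,\ldots,U_\ell)$. The variance is therefore
\begin{equation}\label{eq:Vform}
\Var h_0(Y_0)+\sum_\ell\h_\ell\Gamma_\ell\h_\ell^\T,\qquad\text{where }\Gamma_\ell=\Gamma(U_\ell).
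\end{equation}
This expression is affine in $(\Gamma_\ell)_\ell$ and convex in $\bl$, and both range over compact convex sets. So the maximum and the minimum in \eqref{eq:V} can be exchanged.

\subsection{Proof of Part (a)}

Choose $\bl$ such that $V_k=\Var h_0(Y_0)+\sum_\ell v_\ell$, where $v_\ell:=\max_{\Gamma\in\C_\ell}\h_\ell\Gamma\h_\ell^\T$. Fix $\kappa>0$ with $2k\kappa<V-V_k$, and set
\[
s:=\delta/V,\qquad c:=\frac{n\delta^2}{2V}=\frac{ns^2V}2.
\]
By Lemma~\ref{lem:oneshot}, it suffices to show that the event
\begin{equation}\label{eq:event}
\sum_\ell L_\ell-n\theta_k\ge n\delta-2kc=nsV(1-ks)
\end{equation}
has probability at most $Ce^{-c}$. For small $\delta$, each of the following four statements fails with probability at most $Ce^{-c}$. Here $\chi_\ell$ is the function in Lemma~\ref{lem:mart}(c) for $\h=\h_\ell$, and
\[
\chi_0:=\log\E\,e^{s(h_0(Y_0)-\E h_0(Y_0))}=\tfrac{s^2}2\Var h_0(Y_0)+O(s^3).
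\]
\begin{enumerate}
\item For all $\ell$, $\sum_ta_\ell[t]\le nR_\ell+c$. This is Lemma~\ref{lem:mart}(a).
\item We have
\[
s\sqrt n\Big(\ip{h_0}{\hat G_0}+\sum_\ell\ip{\h_\ell}{(\hat N_\ell,\hat Z_\ell)}\Big)-n\chi_0-\sum_\ell\sum_t\chi_\ell[t]\le c.
\]
Indeed, conditioning successively on $\mathcal G_{k-1},\ldots,\mathcal G_0$ shows that the exponential of the left side has mean $1$.
\item For all $\ell$, $\sum_t(s\zeta_{\ell,\lambda_\ell}[t]+\chi_\ell[t])\le\frac{ns^2}2(\h_\ell\hat\Gamma_\ell\h_\ell^\T+\kappa)$. By Lemma~\ref{lem:mart}(c) with $q=2V/\kappa$, each of these inequalities fails with probability at most $\exp(-2c+n\,o(s^2))$.
\item If $\sum_\ell L_\ell\ge n\theta_k$, then $\h_\ell\hat\Gamma_\ell\h_\ell^\T\le v_\ell+\kappa$ for all $\ell$. This follows from \eqref{eq:rigid}, whose constants do not depend on $\delta$.
\end{enumerate}

Suppose that \eqref{eq:event} and all four statements hold, with $ks<1$. Sum \eqref{eq:path} over the hops and use \eqref{eq:tele} to obtain
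\[
ns^2V(1-ks)\le s\Big(\sum_\ell L_\ell-n\theta_k\Big)\le\frac{ns^2}2\big(V_k+2k\kappa+O(s)\big)+c+sc\sum_\ell\lambda_\ell.
\]
Dividing by $ns^2/2$ gives $V\le V_k+2k\kappa+O(s)$, which is false for small $\delta$. So \eqref{eq:event} implies that one of the four statements fails. \hfill$\blacksquare$

\subsection{Proof of Part (b)}

Consider the admissible process whose controls are constant and attain the maximum in \eqref{eq:V}. By \eqref{eq:tele},
\[
S_k=\min_\bl\ip{\mathbf d_\bl}{\Xi},
\]
where $\Xi$ is a standard Gaussian vector, $\mathbf d_\bl$ is affine in $\bl$, and $\|\mathbf d_\bl\|^2$ is given by \eqref{eq:Vform}. The vectors $\mathbf d_\bl$ form a compact convex set. Its point $\mathbf d^*$ of least norm satisfies $\ip{\mathbf d_\bl}{\mathbf d^*}\ge\|\mathbf d^*\|^2=V_k$ for all $\bl$. Hence $S_k\ge\tau$ whenever $\Xi$ lies in the unit ball centered at $(\tau+\max_\bl\|\mathbf d_\bl\|)\,\mathbf d^*/V_k$, and
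\[
\Pr[S_k\ge\tau]\ge\exp\big(-\tau^2/(2V_k)-O(\tau)\big)\qquad\text{as }\tau\to\infty.
\]

Since $V<V_k$, we can fix $\tau\ge1$ with $\Pr[S_k\ge\tau+2]>e^{-\tau^2/(2V)}$. Apply Theorem~\ref{thm:second} with $\epsilon_j=1$ for $j\ne k$. For every large $m$, it provides a code of length $m$ with
\[
1-\alpha_{k,m}\ge e^{-\tau^2/(2V)},\qquad-\log\beta_{k,m}\ge m\theta_k+(\tau+1)\sqrt m.
\]
Split the $n$ samples into $B:=\lfloor n\delta^2/\tau^2\rfloor$ blocks, each of length at least $\lfloor\tau^2/\delta^2\rfloor$. Use such a code on every block, and let terminal $k$ decide $0$ exactly when it does so on all blocks. The rate constraints hold, and $1-\alpha_{k,n}\ge e^{-B\tau^2/(2V)}\ge e^{-n\delta^2/(2V)}$. Finally,
\[
-\log\beta_{k,n}-n\theta_k\ge B(\tau+1)\sqrt{\tau^2/\delta^2-1}\ge n\delta\cdot\frac{\tau+1}\tau\Big(1-\frac{\tau^2}{n\delta^2}\Big)\sqrt{1-\frac{\delta^2}{\tau^2}},
\]
which is at least $n\delta$ when $\delta$ is small and $n\delta^2$ is large. \hfill$\blacksquare$

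\section{Conclusions and Outlook}

For finite sources that form a Markov chain, and for positive rates, we determined the second-order region of $K$-hop testing against independence. We also found the leading term of the strong converse exponent near the boundary when $V_k>0$. At first order all decision centers can be served optimally at once. At second order this remains true under the conditions of Corollary~\ref{cor:reg}, but it fails already for a chain of two erasure channels. We have not determined the strong converse exponent at a fixed distance $\delta$ from the boundary, and our proofs do not cover sources that violate the Markov condition.

\begin{thebibliography}{99}
\bibitem{Strassen} V. Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, 1962.
\bibitem{Hayashi} M. Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 11, 2009.
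\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 5, 2010.
\bibitem{WKT} S. Watanabe, S. Kuzuoka, and V. Y. F. Tan, ``Nonasymptotic and second-order achievability bounds for coding with side-information,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 4, 2015.
\bibitem{LHV} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129, 2018.
\bibitem{Liu} J. Liu, ``Dispersion bound for the Wyner-Ahlswede-K\"orner network via reverse hypercontractivity on types,'' arXiv:1805.03367, 2018.
\bibitem{TW} D. Takeuchi and S. Watanabe, ``Tight exponential strong converse for source coding problem with encoded side information,'' in \emph{Proc. IEEE ISIT}, 2023.
\bibitem{Zhou} L. Zhou, ``Exact second-order asymptotics for the discrete Wyner--Ziv problem,'' arXiv:2610.11998, 2026.
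\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 4, 1986.
\bibitem{SWW} S. Salehkalaibar, M. Wigger, and L. Wang, ``Hypothesis testing in multi-hop networks,'' arXiv:1708.05198v1, 2017.
\bibitem{CZT} D. Cao, L. Zhou, and V. Y. F. Tan, ``Strong converse for hypothesis testing against independence over a two-hop network,'' arXiv:1808.05366, 2018.
\bibitem{HWS22} M. Hamad, M. Wigger, and M. Sarkiss, ``Strong converses using change of measure and asymptotic Markov chains,'' arXiv:2205.08910, 2022.
\bibitem{HWS23} M. Hamad, M. Wigger, and M. Sarkiss, ``Strong converses using typical changes of measures and asymptotic Markov chains,'' arXiv:2301.06289, 2023.
\bibitem{WW} H. S. Witsenhausen and A. D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 5, 1975.
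\bibitem{IK} A. Ingber and Y. Kochman, ``The dispersion of lossy source coding,'' in \emph{Proc. Data Compression Conf.}, 2011.
\bibitem{WSA} A. B. Wagner, N. V. Shende, and Y. Altu\u{g}, ``A new method for employing feedback to improve coding performance,'' arXiv:1908.11428, 2019.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 6, 1973.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\end{thebibliography}
\end{document}
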